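# Tight Error Bounds for Maximum Network Flow in Floating Point Arithmetic

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how well a maximum flow can be approximated by an exactly feasible flow whose edge values are binary floating point numbers, ignoring overflow and underflow. Let the network have $n$ vertices and $m$ edges, and let $M$ be the largest integer that fits into the mantissa. Althaus and Mehlhorn obtained relative error $8m/M$. We show that relative error $2n/M$ is always possible, and that the constant 2 is asymptotically optimal when $n$ is large and $n/M$ is small. For $n\le m\le M/32$ we compute a flow with relative error at most $8n/M$. The algorithm makes a few calls to a standard integer flow algorithm and otherwise runs in deterministic polynomial time. In double precision, three calls suffice up to $m=10^9$.

## 1 Introduction

A flow computed in floating point arithmetic (FPA) is normally returned as one floating point number per edge. Rounding the edge values of a maximum flow separately destroys flow conservation, so some flow may have to be given up. We determine how much.

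Let $G=(V,E)$ be a directed graph with $n$ vertices, $m$ edges, a source $s$ and a sink $t$. Let $p$ be the number of significant bits and put $M=2^p-1$; in double precision $p=53$. A *floating point number* has the form $a2^j$ with integers $a,j$ and $|a|\le M$. Allowing $|a|=2^p$ gives the same set. We ignore overflow and underflow, and logarithms are to base two.

Every edge $e$ has a non-negative floating point capacity $c(e)$. A *floating point flow* is a function $f$ on the edges such that

(1) every $f(e)$ is a floating point number,

(2) $0\le f(e)\le c(e)$ for every edge $e$, and

(3) inflow and outflow are equal, as real numbers, at every vertex other than $s$ and $t$.

We write $|f|$ for the net flow out of $s$, and $f^*$ for a maximum real-valued flow. We assume $|f^*|>0$. The *relative error* of $f$ is $(|f^*|-|f|)/|f^*|$.

What is known about this error?

1. Althaus and Mehlhorn [AM97] round all capacities to multiples of one power of two and run a flow algorithm $A$ for integer capacities. For $m\le M/4$ they obtain relative error $8m/M$ with at most $2+\lfloor\log m/\log(M/2m)\rfloor$ calls of $A$. We know of no later improvement of this error bound.

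2. Current implementations still protect conservation by routing multiples of one common unit; see [SMKP26]. Section 2 shows that flows of the form produced in [AM97] have error $\Omega(m/M)$ on some dense graphs.

3. Dyadic linear programming [ACGT25] finds optimal solutions with finite binary expansions. There the mantissa length is not fixed in advance.

We let different edges use different units. Let $\ell\le n-1$ be the largest number of edges on a simple path from $s$ to $t$. We prove the following.

- Every network has a floating point flow with relative error at most $2\ell/(M+1)$.
- For $3\le\ell\le2^{p-1}$ there is a network with $n=\ell+1$ in which every floating point flow has relative error at least $2(\ell-2)/(M+2\ell)$.
- For $n\le m\le M/32$, a floating point flow with relative error at most $8n/M$ can be computed with $O(1+\log m/\log(M/m))$ calls of $A$ and polynomial additional time. As in [AM97], $A$ may be any augmenting path or preflow-push algorithm.

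The algorithm thus improves the bound of [AM97] by the factor $m/n$. Its guarantee is asymptotically within a factor of four of the best possible bound in terms of $n$. For $n=10^5$ and $m=10^9$ in double precision, the guarantee drops from about $9\cdot10^{-7}$ to about $9\cdot10^{-11}$. Both methods call $A$ at most three times in this case.

The improvement has a price. Outside $A$ we use integers up to $M^3$, each stored in a constant number of floating point words. We also compute small cuts in auxiliary unweighted graphs. This takes polynomial time, but we do not claim that it is fast in practice. Since the output uses more than one unit, checking (3) requires exact summation. Finally, the algorithm does not cover $M/32<m\le M/4$, where the bound of [AM97] exceeds $1/4$. The bound in terms of $\ell$ has no restriction on $m$, but we have no polynomial time algorithm for it.

The existence proof in Section 2 applies a zero-sum theorem of Olson to the paths of a maximum flow. The algorithm first computes a flow in a unit that is too fine for the edges with large flow (Section 5). It then withdraws a small amount of flow so that these edges carry multiples of a coarser unit (Section 4). The flow to be withdrawn is selected with the help of modular orientations (Section 3).

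## 2 The Best Floating Point Flow

We call a flow *acyclic* if the edges with positive flow contain no directed cycle. Cancelling cycles makes a flow acyclic without changing its value. An acyclic integral flow $x$ of positive value is a sum of $|x|$ unit flows along simple paths from $s$ to $t$ [AMO93]. In particular $x(e)\le|x|$ for all $e$, no flow enters $s$, and no flow leaves $t$.

We need the following theorem of Olson [Ols69].

> If $g_1,\dots,g_r$ are powers of the same prime, then every sequence of more than $\sum_i(g_i-1)$ elements of $\mathbb Z_{g_1}\oplus\dots\oplus\mathbb Z_{g_r}$ has a non-empty subsequence with sum zero.

Alon, Friedland and Kalai [AFK84] applied it to the edges of a graph to find subgraphs with divisible degrees. We apply it in the same way to paths.

Multiply the capacities by a power of two to make them integral, and let $x$ be an acyclic integral maximum flow. For each edge let $g(e)\ge1$ be the least power of two with $x(e)\le2^pg(e)$. Either $g(e)=1$ or $g(e)<2^{1-p}x(e)$, so in both cases $g(e)-1\le2^{1-p}x(e)$.

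Decompose $x$ into $|x|$ unit paths and regard their incidence vectors as elements of $\bigoplus_e\mathbb Z_{g(e)}$. Take a largest subfamily with sum zero, and let $f$ be the flow formed by its paths. Then $f(e)$ is a multiple of $g(e)$ and $f(e)\le x(e)\le2^pg(e)$. Hence $f$ is a floating point flow. The unused paths have no non-empty subfamily with sum zero, and therefore

$$|x|-|f|\;\le\;\sum_e(g(e)-1)\;\le\;2^{1-p}\sum_ex(e)\;\le\;2^{1-p}\,\ell\,|x|.$$

For the lower bound let $T=2^{p-1}$, $\gamma=1-2^{-p}$ and $3\le\ell\le T$. Take a path $s=v_0,v_1,\dots,v_\ell=t$ whose first edge has capacity $T$ and whose other edges have capacity $2T$. Add edges $(s,v_i)$ of capacity $\gamma$ for $2\le i\le\ell-1$. The maximum flow value is $T+(\ell-2)\gamma$.

A floating point flow carries at most $T$ on every edge of the path. This is clear for the first edge. If it holds for one edge, then the next carries at most $T+\gamma$, and no floating point number lies strictly between $T$ and $T+1$. So the flow value is at most $T$. Since $2T/\gamma=(M+1)^2/M\le M+3$, the relative error is at least

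$$\frac{(\ell-2)\gamma}{T+(\ell-2)\gamma}\;\ge\;\frac{2(\ell-2)}{M+2\ell}.$$

We have proved the following.

**Theorem 1** *Every network with floating point capacities has a floating point flow with relative error at most $2\ell/(M+1)$. For $3\le\ell\le2^{p-1}$ there is a network with $\ell+1$ vertices and $2\ell-2$ edges in which every floating point flow has relative error at least $2(\ell-2)/(M+2\ell)$.*

Different units are essential. Let $r^2\le M$. Take an edge $(s,t)$ of capacity $M$ and, for $1\le i,j\le r$, edges $(s,a_i)$ and $(b_j,t)$ of capacity $r$ and edges $(a_i,b_j)$ of capacity $1/2$. Then $m=(r+1)^2$ and $|f^*|=M+r^2/2$.

Suppose that all edge values of a flow lie in $\{0,g,\dots,Mg\}$ for one power of two $g$, as they do in [AM97]. If $g\ge1$, the edges $(a_i,b_j)$ carry nothing. If $g\le1/2$, the edge $(s,t)$ carries at most $M/2$. In both cases the relative error is at least $r^2/(3M)\ge m/(12M)$. Theorem 1 gives an error below $6/M$ for the same network.

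## 3 Divisible Subgraphs

The algorithm needs a constructive substitute for Olson's theorem. Graphs in this section may have parallel edges but no loops, and $k\ge2$ is an integer.

We write $d(X)$ for the number of edges with exactly one end in a vertex set $X$. For an orientation, $\mathrm{net}(v)$ is the outdegree of $v$ minus its indegree. A function $\beta$ from the vertices to $\mathbb Z_{2k}$ is *admissible* if its values sum to zero and $\beta(v)\equiv d(v)\pmod2$ for all $v$.

**Lemma 1** *Let $H$ be $(3k-2)$-edge-connected and let $\beta$ be admissible. An orientation with $\mathrm{net}(v)\equiv\beta(v)\pmod{2k}$ for all $v$ can be found in time polynomial in $k$ and the size of $H$.*

The existence of such orientations is due to Lovász, Thomassen, Wu and Zhang [LTWZ13], who built on [Tho12]; see [Has17] for a treatment of both odd and even moduli. The reductions below are theirs. We give them in full because we need the running time. Jafari [Jaf26] proves existence under smaller connectivity, but without a polynomial time algorithm.

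**Proof:** Let $\lambda=2k-2$. Let $\tau(X)\in\{0,\dots,k\}$ be the distance of $\sum_{v\in X}\beta(v)$ from zero in $\mathbb Z_{2k}$, and put $\sigma(X)=d(X)-\tau(X)$. This number is even, and it is the same for $X$ and its complement.

An *instance* consists of a graph with vertex set $W\cup\{z\}$, an admissible $\beta$, and an orientation of the edges at $z$, such that

(a) $\mathrm{net}(z)\equiv\beta(z)$ and $\sigma(z)\le\lambda$, and

(b) $\sigma(X)\ge\lambda$ for all non-empty $X\subsetneq W$, except possibly for one singleton $\{w\}$ with $\beta(w)=0$.

By (a), $d(z)\le3k-2$. We show how to extend the orientation of any instance so that $\mathrm{net}\equiv\beta$ everywhere. This suffices, since adding to $H$ an isolated vertex $z$ with $\beta(z)=0$ gives an instance. If $|W|=1$ there is nothing to do. Otherwise we use the first of the following rules that applies.

*Rule 1: some $X\subsetneq W$ has $|X|\ge2$ and $\sigma(X)=\lambda$.* Contract $X$, adding up the values of $\beta$ and deleting loops, and solve the resulting instance. This orients all edges that are not inside $X$. Then contract the complement of $X$ instead, let it play the role of $z$, and solve this second instance. Both instances inherit (b). The second satisfies (a) because of the first solution and $\sigma(X)=\lambda$.

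If Rule 1 does not apply, then $\sigma(X)\ge\lambda+2$ for all $X\subsetneq W$ with $|X|\ge2$. After a change that lowers each $\sigma(X)$ by at most two, we therefore need to check only $z$ and the singletons.

*Rule 2: some $v\in W$ has $\beta(v)=0$.* If there is an exceptional vertex, choose it as $v$.

If $v$ has distinct neighbours $x$ and $y$, replace one edge $xv$ and one edge $vy$ by an edge $xy$. If one of its ends is $z$, keep the direction at $z$. Each $\sigma(X)$ drops by at most two, and $\sigma$ is unchanged at every vertex other than $v$, which may be exceptional. In a solution of the new instance, replace $xy$ by the corresponding directed path through $v$.

Otherwise $v$ has at most one neighbour. This neighbour is not $z$, for then $\sigma(W-v)=\sigma(\{z,v\})=\sigma(z)-d(v)<\lambda$, contrary to (b). As $d(v)$ is even, we can orient half of the edges at $v$ each way and delete $v$. For non-empty $X\subsetneq W-v$, the new $\sigma(X)$ is the old $\sigma(X)$ or the old $\sigma(X+v)$. So (b) holds.

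From now on $\beta$ is non-zero on $W$, and there is no exceptional vertex.

*Rule 3: some edge $xy$ inside $W$ has $\beta(x)\in\{1,\dots,k\}$ and $\beta(y)\in\{-1,\dots,-k\}$.* Orient it from $x$ to $y$ and delete it. Decrease $\beta(x)$ by one and increase $\beta(y)$ by one. Each $\sigma(X)$ drops by at most two, and $\sigma$ is unchanged at every vertex.

Suppose that none of these rules applies. The subgraph on $W$ is connected, because a partition of $W$ into non-empty sets $X,Y$ with no edges between them would give $\sigma(z)\ge\sigma(X)+\sigma(Y)\ge2\lambda$. Since Rule 3 fails, the values of $\beta$ on $W$ lie either all in $\{1,\dots,k-1\}$ or all in $\{-1,\dots,-(k-1)\}$. Reversing all directions and negating $\beta$ exchanges the two cases, so we assume the first.

*Rule 4: some edge is directed from $x\in W$ to $z$.* Delete it, decrease $\beta(x)$ by one and increase $\beta(z)$ by one. Each $\sigma(X)$ drops by at most two, $\sigma$ is unchanged at the vertices of $W$, and $\sigma(z)$ does not grow.

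*Rule 5: all edges at $z$ leave $z$.* Now $\beta(z)\equiv d(z)$. If $2k\le d(z)\le3k-2$, then $\sigma(z)=2k$, contrary to (a). Thus $d(z)<2k$, and so $d(z)+\tau(z)\le2k$.

Choose $x\in W$, adjacent to $z$ if $d(z)>0$. Add $k$ edges directed from $x$ to $z$, and add $k$ to $\beta(x)$ and to $\beta(z)$. For a set $X$ separating $x$ from $z$, this changes $\tau(X)$ into $k-\tau(X)$. Hence it changes $\sigma(X)$ into $d(X)+\tau(X)$, in terms of the old values. If $z$ was isolated, the result is an instance.

Otherwise we also delete two oppositely directed edges between $x$ and $z$. Then the new $\sigma(z)$ is at most $2k-2$. In total $\sigma(x)$ has changed by $2\tau(x)-2\ge0$, and no $\sigma(X)$ has dropped by more than two. Again the result is an instance.

An orientation of the edges inside $W$ solves the new instance exactly when it solves the old one. Moreover, $\beta(x)$ now lies in $\{-1,\dots,-(k-1)\}$ and $x$ has a neighbour in $W$. So the next rule used is Rule 1 or Rule 3.

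We now count the steps over the whole recursion. Rule 1 splits $|W|-1$ into two positive summands, and the second case of Rule 2 decreases it. These steps therefore occur $O(|V(H)|)$ times. The total number of edges inside the sets $W$ of the unfinished instances never grows. It drops in Rule 3 and in the first case of Rule 2, so these steps occur at most $|E(H)|$ times. Rule 5 is always followed by Rule 1 or 3, and Rule 4 is used at most $3k$ times in a row. Every instance has at most $|E(H)|+3k$ edges.

It remains to test for Rule 1. Temporarily join $z$ by $\lambda$ edges to the exceptional vertex, or to any vertex of $W$ if there is none. By (b) the resulting graph is $\lambda$-edge-connected. A set sought by Rule 1 defines a cut of at most $2\lambda+k\le3\lambda$ edges in it. All cuts of size at most a fixed multiple of the minimum in a connected graph can be listed in deterministic polynomial time [NNI97]. We list those within a factor of three and test each. ∎

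**Lemma 2** *Let $R$ be a multiset of arcs on at most $n$ vertices. In time polynomial in $n$, $k$ and $|R|$ we can find $Z\subseteq R$ such that $|R\setminus Z|\le(3k-2)(n-1)$ and, in $Z$, the outdegree and indegree of every vertex are congruent modulo $k$.*

**Proof:** Start with $Z=\emptyset$. Ignoring directions, split the graph $R\setminus Z$ recursively along cuts of at most $3k-2$ edges. If this ends with single vertices, there were at most $n-1$ splits and we are done.

Otherwise we find a $(3k-1)$-edge-connected subgraph $H$ with at least two vertices. Reverse one arc of $H$. By Lemma 1 we can orient the remaining edges so that every vertex has its original net degree in $H$ modulo $2k$. Let $Y\ne\emptyset$ be the set of original arcs whose direction has changed. The net degree of a vertex has dropped by twice its net degree in $Y$, so the latter is divisible by $k$. Add $Y$ to $Z$ and repeat. ∎

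## 4 A Rounding Algorithm when an Integral Flow is Known

Let $k\ge2$ be a power of two with $4kn\le2^p$, and let $x$ be an acyclic integral flow with $0<|x|\le k2^p$. Call an edge *heavy* if $x(e)>2^p$ and *light* otherwise. The values on light edges are floating point numbers already. We want the heavy edges to carry multiples of $k$.

**Contracting the light edges.** The *terminals* are $s$, $t$ and the ends of the heavy edges. The flow on the light edges is acyclic and is conserved at all other vertices. So it decomposes into at most $m$ paths with integral weights, each joining two terminals and having no terminal in its interior. To see this, extend an edge with positive flow in both directions until terminals are reached, subtract the smallest value on this path, and repeat.

Form a network $D$ on the terminals. It contains the heavy edges with their flows. For every ordered pair $(a,b)$ joined by some of the paths, it also contains one *link*, which carries their total weight $y(a,b)$. This gives an acyclic flow of value $|x|$ in $D$.

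We split this flow into a function $u$ and a multiset $R$ of unit arcs. On a heavy edge, $u$ equals $x$. On a link $(a,b)$, it equals $k\lfloor y(a,b)/k\rfloor$, and $R$ receives $y(a,b)\bmod k$ arcs from $a$ to $b$.

A terminal other than $s$ and $t$ is incident to a heavy edge, so its inflow and outflow both exceed $2^p\ge4kn$. Fewer than $kn$ arcs of $R$ enter it, and fewer than $kn$ leave it. Hence its inflow and outflow under $u$ both exceed $3kn$.

**Withdrawing flow.** Apply Lemma 2 to $R$. We discard the arcs of $R\setminus Z$ one at a time. To discard $(a,b)$, walk backwards from $a$ to $s$ and forwards from $b$ to $t$ along edges with $u>0$, and decrease $u$ by one on both walks.

As $D$ is acyclic, the two walks and $(a,b)$ form a simple path. One step therefore lowers the inflow and the outflow of a terminal under $u$ by at most one each. There are fewer than $3kn$ steps. So these quantities stay positive at all terminals other than $s$ and $t$, and the walks never get stuck. In particular we never have to touch an arc of $Z$.

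Afterwards $u$ and $Z$ together form a flow of value at least $|x|-3k(n-1)$.

**Rounding along cycles.** Add a return edge $(t,s)$ on which $u$ equals this value. By the choice of $Z$, the function $u$ now satisfies conservation modulo $k$ at every terminal. We finish with the standard rounding argument; see, for example, [KP15].

Consider the edges on which $u$ is not a multiple of $k$. No terminal is incident to exactly one of them. If there are any, they therefore contain an undirected cycle. Push flow around this cycle until the first of its values becomes a multiple of $k$. If the cycle contains the return edge, use the direction that increases it. Repeat until no such edge is left.

Every value of $u$ is thereby rounded up or down to a neighbouring multiple of $k$, and values that were multiples already are unchanged. The flow value does not decrease.

A heavy edge $e$ now carries a multiple of $k$ that is at most $k\lceil x(e)/k\rceil\le k2^p$. This is a floating point number. On a link $(a,b)$ we still have $u\le k\lfloor y(a,b)/k\rfloor$. So $u$ and $Z$ together carry an integer between $0$ and $y(a,b)$ there. We lower the weights of the paths from $a$ to $b$ to non-negative integers with this total. Then every light edge $e$ carries an integer that is at most $x(e)\le2^p$.

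The following lemma records the result.

**Lemma 3** *Let $k\ge2$ be a power of two with $4kn\le2^p$, and let $x$ be an acyclic integral flow with $0<|x|\le k2^p$. Assume that the capacity of every edge with $x(e)>2^p$ is a multiple of $k$. Then a floating point flow $f$ with $|f|\ge|x|-3k(n-1)$ can be computed in time polynomial in $n$, $m$ and $k$.*

## 5 An Iterative Refinement Scheme

We now compute a suitable input for Lemma 3. Assume $n\le m\le M/32$. Until the end of the section we also assume that $G$ has no parallel edges. As in [AM97], we need a bound on the numbers handled by $A$.

**Range Assumption:** *If the capacities are integers at most $M$ and the maximum flow value is at most $M$, then $A$ finds an integral maximum flow using only integers of absolute value at most $M$.*

Such a run is exact in FPA. Augmenting path algorithms satisfy the assumption. So do preflow-push algorithms, once a new source is attached to $s$ by an edge of capacity $M$ [AM97, Section 3].

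At most $h=\min(m,\lfloor n^2/4\rfloor)$ edges leave any set of vertices. Let $K$ be the least power of two with $K\ge2+2h/n$. Then $K<4+4h/n$. Using $h\le n^2/4$, $h\le n\sqrt m/2$ and $h\le m$ in turn, we get

$$K\le n+3,\qquad K<4+2\sqrt m,\qquad 4Kn<16n+16m\le M.$$

**Shortening the capacities.** If $2^i\le c(e)<2^{i+1}$, let $c'(e)$ be $c(e)$ rounded down to a multiple of $K2^{i-p}$. Zero capacities stay zero. Then $c'(e)\ge(1-K2^{-p})c(e)$, so the maximum flow value $F$ for $c'$ satisfies

$$|f^*|-F\le K2^{-p}|f^*|. \tag{I}$$

Also, for every power of two $\eta$, a capacity $c'(e)\ge2^p\eta$ is a multiple of $K\eta$. This will provide the divisibility needed in Lemma 3, whichever unit we end up with.

**Refining the unit.** We use capacity scaling [EK72, Gab85] with the large radix $B=2^b$, where $b=\lfloor\log(M/m)\rfloor$. We maintain a power of two $g$ and an acyclic flow $x$. The values of $x$ are multiples of $g$, and $x$ is a maximum flow for the capacities $g\lfloor c'(e)/g\rfloor$. A minimum cut for these capacities shows that

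$$|x|\le F\le|x|+hg.$$

As in [AM97], we start from the bottleneck capacity $c_B$. This is the largest number such that some path from $s$ to $t$ has $c'(e)\ge c_B$ on all its edges. Let $g_0$ be the power of two with $c_B<g_0\le2c_B$. Then $g=g_0$ and $x=0$ satisfy the invariant, and $F\ge g_0/2$. One iteration consists of three steps.

1. Put $U=|x|+hg$. Let $\eta$ be the least power of two with $U\le K2^p\eta$, and put $g'=\max(g/B,\eta)$.

2. Form the residual network of $x$ for the capacities $g'\lfloor c'(e)/g'\rfloor$. Measure it in units of $g'$ and reduce all capacities above $M$ to $M$. Call $A$, add the result to $x$, and cancel cycles.

3. Put $g=g'$. Stop if $g=\eta$.

We check that $g'\le g$, so that $x$ is feasible and integral in the new unit. It suffices to show $U\le K2^pg$. This is clear in the first iteration. In a later iteration, $g$ is at least twice the previous $\eta$. Hence $F\le K2^{p-1}g$ and $U\le F+hg\le K2^pg$.

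In units of $g'$, the residual network has maximum flow value at most $hg/g'\le mB\le M$. Reducing its capacities to $M$ therefore does not change this value, and the range assumption applies. So the invariant is maintained.

In every iteration $\eta\ge F/(K2^p)\ge g_0/(K2^{p+1})$. If iteration $i$ is not the last, it ends with $g=g_0/B^i>\eta$, and so $ib<p+1+\log K$. Hence there are at most $\lceil(p+1+\log K)/b\rceil$ iterations.

In the last iteration the old unit is at most $B\eta$. By the minimality of $\eta$,

$$K2^{p-1}\eta<U\le F+hB\eta\le F+2^p\eta.$$

Thus $F>(K-2)2^{p-1}\eta\ge(h/n)2^p\eta$. The final flow $x$ therefore satisfies

$$F-|x|\le h\eta\le n2^{-p}|f^*|. \tag{II}$$

**Rounding.** Measure the final flow in units of $\eta$. Then $x$ is integral and acyclic, and $|x|\le K2^p$. If $|x|\le2^p$, we return $f=x$.

Otherwise let $k$ be the power of two with $k2^{p-1}<|x|\le k2^p$. Then $2\le k\le K$, and so $4kn\le2^p$. An edge with $x(e)>2^p$ has a capacity $c'(e)$ divisible by $K$, and hence by $k$. Lemma 3 yields a floating point flow $f$ with

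$$|x|-|f|\le3k(n-1)\le6(n-1)2^{-p}|x|. \tag{III}$$

Returning to the original unit changes only exponents. Adding (I), (II) and (III) gives

$$\frac{|f^*|-|f|}{|f^*|}\;\le\;\frac{K+n+6(n-1)}{2^p}\;\le\;\frac{8n-3}{2^p}.$$

In the current unit, all flow values and bounds $U$ are integers of size at most $K2^p+M\le M^2$. In Step 2, a capacity above $M^2$ units may be treated as $M^2$. We only add, subtract and compare these numbers, multiply them by powers of two, and truncate them. Each can thus be stored as a constant number of floating point digits and handled exactly.

**Parallel edges.** Consider a bundle of parallel edges with capacities $c_1\ge c_2\ge\dots$ and $c_1>0$. Round them down to multiples of the largest power of two not exceeding $c_1/(m2^p)$. Replace the bundle by one edge whose capacity is their sum. In this unit the sum is an integer of size at most $2m^22^p\le M^3$, and shortening turns it into a floating point number. The replacement loses at most a fraction $2^{-p}$ of the capacity of the bundle. So the error bound becomes $(8n-2)/2^p<8n/M$.

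At the end we distribute the flow $\varphi$ of the new edge over the bundle. We saturate the edges in the given order as long as possible, say $j$ of them, and put the remainder on the next edge. If $j=0$, the remainder is the floating point number $\varphi$. Otherwise $\varphi,c_1,\dots,c_j$ are floating point numbers of size at least $c_j$, so they are multiples of the unit in the last place of $c_j$. The remainder is such a multiple and is less than $c_j$. Hence it is a floating point number as well. In the same way, the amount left after $i$ edges is an integer of size at most $mM$ in the last-place unit of $c_i$.

Altogether we obtain our main algorithmic result.

**Theorem 2** *Let $n\le m\le M/32$ and let $A$ satisfy the range assumption. Then the refinement scheme computes a floating point flow $f$ with*

$$\frac{|f^*|-|f|}{|f^*|}\le\frac{8n}{M}.$$

*It calls $A$ at most*

$$\left\lceil\frac{p+2+\lfloor\log(2+\sqrt m)\rfloor}{\lfloor\log(M/m)\rfloor}\right\rceil$$

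*times, and every call is exact in FPA. The remaining work is deterministic and takes a number of floating point operations polynomial in $n$ and $m$.*

In double precision the number of calls is at most $\lceil64/33\rceil=2$ for $m\le10^6$, and at most $\lceil69/23\rceil=3$ for $m\le10^9$. By Theorem 1, for $4\le n\le2^{p-1}$ no method that returns a floating point flow can guarantee a relative error below $2(n-3)/(M+2n)$ on all networks with $n$ vertices, whatever arithmetic it uses internally.
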